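# Fermat rules with one multiplier for set-valued maps applied to set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Fermat rule of Durea and Strugariu for ℓ-weak minima concerns set-valued maps with values in $\mathbb R$. We extend it to maps with lower bounded values in a normed space ordered by a solid cone, using subdifferentials that depend on the whole value of the map and on one positive functional. In limiting form, the rule holds in all normed spaces for maps with closed epigraph. For locally Lipschitz maps, the limiting subdifferential satisfies a sum rule and is the smallest closed one that provides multipliers under smooth perturbations. If the domain space is finite dimensional and the image space is separable, the rule holds without passage to the limit at almost every local ℓ-weak minimum where the map is calm from below. Neither the exceptional set nor calmness can be omitted when the image space has dimension at least two.

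**Keywords** Set optimization · Fermat rule · Subdifferentials of set-valued maps · Sum rule · Almost everywhere differentiability

**Mathematics Subject Classification** 49J53 · 54C60 · 90C46

## 1 Introduction

In set optimization, two points are compared through the entire sets that the objective assigns to them. Durea and Strugariu [9], continuing [5], built directional derivatives and subdifferentials in the same spirit, without selecting a point of the graph. Their generalized Fermat rule [9, Proposition 5.6] states that $0\in\widehat\partial F(\bar x)\subset\partial_-F(\bar x)$ if $\bar x$ is an ℓ-weak minimum for $F:X\rightrightarrows\mathbb R$ and $F(\bar x)$ is bounded below. The restriction to real values is essential. With values in $\mathbb R^2$, the Fréchet subdifferential can be empty on an open set of local minima at which no linear scalarization is stationary (Example 3.5). Durea and Florea [8] subsequently developed a limiting subdifferential and calculus rules, with optimality conditions for the more restrictive ideal solutions.

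For ℓ-weak minima with vector values, the closest result known to us is the Fermat rule of Bouza, Quintana, Tammer and Tuan [4]; see also [1]. In the nonconvex case it concerns Lipschitz maps between Asplund spaces. It involves a closed convex hull of coderivatives, taken over the weakly minimal points of $F(\bar x)$ and over the admissible multipliers.

In this paper we obtain Fermat rules for vector values that keep the point of view of [9] and involve a single multiplier. The vectors $v$ with $F(x)+v\subset\operatorname{cl}(F(x')+K)$ form a geometric difference of sets, a device used for directional derivatives in [10, 14]. For this difference, ℓ-weak minimality implies weak minimality in the vector approach, where multiplier rules are well understood (see [3]). Our main observation is that such inclusions can be chained, so normal vectors survive a change of the reference point $x$. This leads to a calculus, to a minimality theorem and to an almost everywhere theory.

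The paper is organized as follows. Throughout, the ordering cone is solid and the values are lower bounded. Section 2 collects the tools, and Sect. 3 introduces a Dini, an anchored and a limiting subdifferential. Section 4 proves the Fermat rule, in arbitrary normed spaces, for the sum of one epi-closed map and finitely many Lipschitz maps. No compactness, convexity or existence of weakly minimal points is assumed. For compact-valued Lipschitz maps in finite dimensions, we show that the conclusion is strictly stronger than the coderivative condition of [4].

Section 5 shows that, for locally Lipschitz maps, the limiting subdifferential is the smallest closed object providing multipliers, and deduces a sum rule. Section 6 returns to the non-limiting form of [9], for $X$ finite dimensional and $Y$ separable. At almost every point of calmness from below, the lower derivative of [9] has convex graph and the Dini form of the rule is necessary for minimality. After almost any linear tilt, it is also sufficient at almost every such point.

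We borrow the use of finite dimensional subspaces, and the idea of a smallest subdifferential, from Ioffe [12]. The differentiation argument in Sect. 6 adapts the metric differentiability theorem of Kirchheim [13], as proved in [2]. A different Rademacher theory for set-valued maps, based on graphical derivatives, is found in [7].

## 2 Preliminary notions and results

Let $X,Y$ be nontrivial real normed spaces. Products carry the sum norm, and $B(x,\varepsilon)$ is the open ball. Let $K\subset Y$ be a closed convex pointed cone with nonempty interior and dual cone $K^+$. Fix $e\in\operatorname{int}K$. The Gerstewitz functional
$$\psi(y)=\min\{t\in\mathbb R\mid te-y\in K\}$$
is sublinear, and $\psi\le\kappa\|\cdot\|$ for some $\kappa>0$. The set
$$K_e^+=\{y^*\in K^+\mid y^*(e)=1\}=\{y^*\in Y^*\mid y^*\le\psi\}$$
is a weak\* compact base of $K^+$.

For $F:X\rightrightarrows Y$ we write $\operatorname{Epi}F(x)=F(x)+K$ and $\operatorname{dom}F=\{x\mid F(x)\ne\emptyset\}$. *All maps are assumed to have lower bounded values*, that is, each value lies in some translate of $K$. Empty values are allowed. We write $A\prec_K^\ell B$ if $B\subset A+\operatorname{int}K$.

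**Definition 2.1** A point $\bar x\in M\cap\operatorname{dom}F$ is a local ℓ-weak minimum for $F$ on $M$ if, for all $x\in M$ near $\bar x$,
$$F(x)\prec_K^\ell F(\bar x)\ \Rightarrow\ F(\bar x)\prec_K^\ell F(x).$$
We omit $M$ when $M=X$.

**Definition 2.2** The map $F$ is $K$-Lipschitz around $\bar x$, with constant $L$, if its values near $\bar x$ are nonempty and
$$F(x)+L\|x-x'\|e\subset F(x')+K$$
for all $x,x'$ near $\bar x$. It is epi-closed around $\bar x$ if the restriction of $x\rightrightarrows\operatorname{cl}\operatorname{Epi}F(x)$ to some closed neighborhood of $\bar x$ has closed graph.

Maps with nonempty values that are Lipschitz for the Hausdorff distance are $K$-Lipschitz, and $K$-Lipschitz maps are epi-closed. We use the following scalarization of the set relation (cf. [4, 11]). For lower bounded sets $A\neq\emptyset$ and $B$, put
$$\tau(A,B)=\inf\{t\in\mathbb R\mid A+te\subset B+K\},\qquad\inf\emptyset=+\infty .$$

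**Lemma 2.3** *Whenever the terms are defined:*

(i) $\tau(A,B)>-\infty$ *and* $\tau(A+v+te,B+v)=\tau(A,B)-t$. *Moreover,* $\tau(A,B)\le t$ *iff* $A+te\subset\operatorname{cl}(B+K)$;

(ii) $\tau(A,C)\le\tau(A,B)+\tau(B,C)$ *and* $\tau(A+A',B+B')\le\tau(A,B)+\tau(A',B')$;

(iii) $\tau(A+v,A)=\psi(-v)$.

*Proof* If $a\in A$ and $B\subset b+K$, then $\tau(A,B)\ge\psi(b-a)$. The equivalence in (i) follows from $\operatorname{cl}(B+K)+se\subset B+K$ for $s>0$. The translation formula and (ii) follow by chaining or adding inclusions.

For (iii), it suffices to see that $A+w\subset A+K$ forces $w\in K$. Take $a\in A\subset a_0+K$. Iteration gives $a+nw\in a_0+K$ for all $n$. Divide by $n$ and let $n\to\infty$. □

For $x\in\operatorname{dom}F$ define $\Phi_x=\Phi_x^F$ on $X\times Y$ by
$$\Phi_x(u,v)=\tau\big(F(x)+v,F(x+u)\big).$$
By Lemma 2.3, for $z=(u,v)$ with $x+u\in\operatorname{dom}F$,
$$\Phi_x(z+w)\le\Phi_x(z)+\Phi_{x+u}(w),\quad\forall w\in X\times Y.\tag{2.1}$$
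The same lemma gives
$$\Phi_x(0,v)=\psi(-v),\quad\Phi_x(u,v+te)=\Phi_x(u,v)-t,\quad\Phi_x(u,v+v')\le\Phi_x(u,v)+\psi(-v').\tag{2.2}$$
In particular, $\Phi_x$ is $\kappa$-Lipschitz in $v$. Near the origin, $\Phi_x$ is lower semicontinuous if $F$ is epi-closed around $x$, by Lemma 2.3 (i). It is Lipschitz there if $F$ is $K$-Lipschitz around $x$, by (2.1).

**Lemma 2.4** *If $\bar x$ is a local ℓ-weak minimum for $F$ on $M$, then $\Phi_{\bar x}(u,0)\ge0$ for all small $u\in M-\bar x$. Conversely, if $\bar x\in M\cap\operatorname{dom}F$ and $\Phi_{\bar x}(u,0)>0$ for all small nonzero $u\in M-\bar x$, then $\bar x$ is such a minimum.*

*Proof* Let $x\in M$ be near $\bar x$, with $\tau(F(\bar x),F(x))<0$. Then $F(x)\prec_K^\ell F(\bar x)$, so minimality gives $\tau(F(x),F(\bar x))\le0$. The triangle inequality yields $\tau(F(\bar x),F(\bar x))<0$, contrary to Lemma 2.3 (iii). For the converse, note that $F(x)\prec_K^\ell F(\bar x)$ implies $\tau(F(\bar x),F(x))\le0$. □

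Recall from [5, 9] that $v\in D^-F(x)(u)$ if for every $\varepsilon>0$ there are $t_n\downarrow0$ and $u_n\to u$ such that, for large $n$,
$$F(x)+t_nv\subset F(x+t_nu_n)+t_nB(0,\varepsilon).$$
Requiring this for all such sequences defines $D^+F(x)(u)$. Put
$$p_x(w)=\liminf_{t\downarrow0,\ w'\to w}\frac{\Phi_x(tw')}{t}.$$

**Lemma 2.5** *One has $v\in D^-\operatorname{Epi}F(x)(u)$ iff $p_x(u,v)\le0$. The same holds for $D^+$, with the upper limit in place of the lower limit.*

*Proof* The inclusion $\operatorname{Epi}F(x)+tv\subset\operatorname{Epi}F(x+tu')+tB(0,\varepsilon)$ implies $\Phi_x(tu',tv)\le\kappa\varepsilon t$, and it follows from $\Phi_x(tu',tv)<\varepsilon t/\|e\|$. By (2.2), the second component of $w'$ can be kept equal to $v$ in both limits. □

We finally recall Ioffe's approximate subdifferential [12], in a form convenient here. The letter $E$ always denotes a finite dimensional subspace. Let $Z$ be normed and let $h:Z\to\mathbb R\cup\{+\infty\}$ be finite at $z$. We write $z^*\in\partial_{E,\varepsilon}h(z)$ if $z^*\in Z^*$ and
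$$h(z+w)\ge h(z)+z^*(w)-\varepsilon\|w\|\quad\text{for all small }w\in E.$$
We write $z^*\in\partial_Ah(\bar z)$ if, for all $E$ and $\varepsilon>0$, there is $z$ with
$$\|z-\bar z\|+|h(z)-h(\bar z)|<\varepsilon\quad\text{and}\quad z^*\in\partial_{E,\varepsilon}h(z).$$
For the indicator function of a set $S$, these objects are denoted by $N_{E,\varepsilon}(S,z)$ and $N(S,\bar z)$. In finite dimensions, for lower semicontinuous functions and closed sets, $\partial_A$ and $N$ are the limiting subdifferential and normal cone.

The next fact belongs to Ioffe's theory. We include a proof, since our spaces need not be complete.

**Lemma 2.6** *Let $h_0$ be finite at $\bar z$ and lower semicontinuous near $\bar z$, and let $h_1,\dots,h_m$ be Lipschitz near $\bar z$. If $\sum_{i=0}^m h_i$ has a local minimum at $\bar z$, then $0\in\sum_{i=0}^m\partial_Ah_i(\bar z)$.*

*Proof* In finite dimensions this is [15, Theorem 10.1 and Corollary 10.9]. Thus, for each $E$, the functions $h_i(\bar z+\cdot)|_E$ have limiting subgradients $\xi_i^E\in E^*$ at $0$ with sum zero. For $i\ge1$, their norms are bounded by the Lipschitz constants. Extend these functionals to $Z$ with the same norms, and take a weak\* cluster point $(z_1^*,\dots,z_m^*)$ of the net directed by inclusion. Put $z_0^*=-\sum_{i\ge1}z_i^*$.

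Given $E_0$ and $\varepsilon$, there is $E\supset E_0$ with $\|(z_i^*-\xi_i^E)|_{E_0}\|<\varepsilon/2$ for all $i\geq 0$. Approximating $\xi_i^E$ by Fréchet subgradients provides the points required for $z_i^*\in\partial_Ah_i(\bar z)$. □

## 3 Concepts of subdifferentials with a multiplier

For $x\in\operatorname{dom}F$ consider the set
$$\Gamma_F(x)=\{(u,v)\mid F(x)+v\subset\operatorname{cl}\operatorname{Epi}F(x+u)\}=\{\Phi_x\le0\}.$$

**Definition 3.1** Let $\bar x\in\operatorname{dom}F$, $x^*\in X^*$ and $y^*\in Y^*$.

(i) $x^*$ belongs to the *Dini subdifferential* $\partial_-F(\bar x)(y^*)$ if $x^*(u)\le y^*(v)$ for all $u\in X$ and $v\in D^-\operatorname{Epi}F(\bar x)(u)$.

(ii) $x^*$ belongs to the *anchored subdifferential* $\partial_0F(\bar x)(y^*)$ if $(x^*,-y^*)\in N(\Gamma_F(\bar x),0)$.

(iii) $x^*$ belongs to the *limiting subdifferential* $\partial F(\bar x)(y^*)$ if, for all $E\subset X\times Y$ and $\varepsilon>0$, there is $x\in\operatorname{dom}F\cap B(\bar x,\varepsilon)$ with $(x^*,-y^*)\in N_{E,\varepsilon}(\Gamma_F(x),0)$.

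These relations are independent of $e$ and positively homogeneous in $(x^*,y^*)$.

**Lemma 3.2** *Let $y^*\in K_e^+$ and $\zeta=(x^*,-y^*)$. Then:*

(i) $x^*\in\partial_-F(\bar x)(y^*)$ *iff* $\zeta\le p_{\bar x}$;

(ii) $x^*\in\partial_0F(\bar x)(y^*)$ *iff* $\zeta\in\partial_A\Phi_{\bar x}(0)$;

(iii) $x^*\in\partial F(\bar x)(y^*)$ *iff for all $E$ and $\varepsilon>0$ there is $x\in\operatorname{dom}F\cap B(\bar x,\varepsilon)$ with $\zeta\in\partial_{E,\varepsilon}\Phi_x(0)$.*

*Proof* By Lemma 2.5 and (2.2), $p_{\bar x}(u,v)\le t$ iff $v+te\in D^-\operatorname{Epi}F(\bar x)(u)$. This gives (i).

For (ii) and (iii), we may suppose that $(0,e)\in E$ and that $\varepsilon$ is small. Translations along $(0,e)$ change $\Phi_x$ by a constant. Hence, in the definition of $\partial_A\Phi_{\bar x}(0)$, it is enough to use zeros of $\Phi_{\bar x}$. At any zero $z$ of $\Phi_x$ we clearly have $\partial_{E,\varepsilon}\Phi_x(z)\subset N_{E,\varepsilon}(\Gamma_F(x),z)$.

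Conversely, let $\zeta\in N_{E,\varepsilon}(\Gamma_F(x),z)$. Put $c=2+(\|\zeta\|+1)\|e\|$ and assume $c\varepsilon\le1$. Then $\Phi_x(z)=0$, since otherwise the increments $(0,-se)$, with $s>0$ small, give $1\le\varepsilon\|e\|$. Suppose that $w\in E\setminus\{0\}$ satisfies
$$\Phi_x(z+w)\le t:=\zeta(w)-c\varepsilon\|w\|.$$
For $w'=w+(0,te)$ we have $z+w'\in\Gamma_F(x)$ and $\|w'\|<c\|w\|$, so $\zeta(w')=c\varepsilon\|w\|>\varepsilon\|w'\|$. This is impossible for small $w$. Therefore $\zeta\in\partial_{E,c\varepsilon}\Phi_x(z)$, and both equivalences follow. □

**Proposition 3.3** *The following assertions hold.*

(i) $\partial_-F(\bar x)(y^*)\subset\partial_0F(\bar x)(y^*)\subset\partial F(\bar x)(y^*)$.

(ii) *The set $\{(x,x^*,y^*)\mid x^*\in\partial F(x)(y^*)\}$ is closed in $\operatorname{dom}F\times X^*\times Y^*$, the duals carrying their weak\* topologies.*

(iii) *Let $x^*\in\partial F(\bar x)(y^*)$. Suppose that, for each $x\in\operatorname{dom}F$ near $\bar x$, one has $t(u,v)\in\Gamma_F(x)$ for all small $t>0$. Then $x^*(u)\le y^*(v)$.*

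(iv) *Let $x^*\in\partial F(\bar x)(y^*)$. Then $y^*\in K^+$. If $F$ is $K$-Lipschitz around $\bar x$ with constant $L$, then $\|x^*\|\le Ly^*(e)$. If $F=g$ is a $C^1$ function, then $x^*=y^*\circ\nabla g(\bar x)$.*

*Proof* (i) Let $\zeta=(x^*,-y^*)$. If $\zeta\notin N_{E,\varepsilon}(\Gamma_F(\bar x),0)$, there are $w_n\to0$ in $E\cap\Gamma_F(\bar x)$ with $\zeta(w_n)>\varepsilon\|w_n\|$. A cluster point $w$ of $w_n/\|w_n\|$ satisfies $p_{\bar x}(w)\le0<\zeta(w)$. By Lemma 2.5, this proves the first inclusion. Next, (2.1) gives
$$z+\Gamma_F(\bar x+u)\subset\Gamma_F(\bar x),\quad\forall z=(u,v)\in\Gamma_F(\bar x).$$
Thus $N_{E,\varepsilon}(\Gamma_F(\bar x),z)\subset N_{E,\varepsilon}(\Gamma_F(\bar x+u),0)$, which proves the second.

(ii) Weak\* convergence implies norm convergence of the restrictions to each $E$, so this follows from the definition.

(iii) Take $E=\mathbb R(u,v)$ and let $\varepsilon\downarrow0$.

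(iv) Apply (iii), respectively, to $(0,k)$ with $k\in K$, to $(u,L\|u\|e)$, and to $(u,\nabla g(\bar x)u+\eta e)$ with $\eta>0$. □

**Remark 3.4** Let $Y=\mathbb R$, $K=[0,+\infty)$, $e=1$ and $f=\inf F$. Then $\Phi_x(u,v)=f(x+u)-f(x)-v$. So $\partial_-F(x)(1)$ is the Dini subdifferential of $f$, and $\partial_0F(x)(1)=\partial_Af(x)$. Lemma 2.4 says that an ℓ-weak minimum locally minimizes $f$, which gives the Fermat rule of [9].

The next example explains why new objects are needed. Recall from [9] that a bounded linear operator $T$ belongs to $\widehat\partial F(x)$ if, for each $\varepsilon>0$ and all small $u$,
$$\operatorname{Epi}F(x+u)\subset\operatorname{Epi}F(x)+Tu+\varepsilon\|u\|B(0,1).$$

**Example 3.5** Let $X=\mathbb R$, $K=\mathbb R_+^2$, $e=(1,1)$ and
$$F(x)=\{(0,3)+xe,\ (3,0)+xe,\ (2,2)-xe\}.$$
Near $0$ the three points are pairwise incomparable, so $\Phi_x(u,v)=|u|+\psi(-v)$ for small $x,u,v$. Every small $x$ is therefore a local ℓ-weak minimum, and $\partial_-F(x)(y^*)=[-1,1]$ for all $y^*\in K_e^+$.

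However, an operator $T\in\widehat\partial F(x)$ would satisfy $Tu=ue$ because of the first point, and $Tu=-ue$ because of the third. Hence $\widehat\partial F(x)=\emptyset$. Moreover, $\min y^*(F(x))=3\min\{y_1^*,y_2^*\}+x$ has derivative $1$ for every $y^*\in K_e^+$.

## 4 Links with ℓ-weak minimality

We now prove the Fermat rule. The same multiplier serves all the summands.

**Theorem 4.1** *Let $F=F_0+\dots+F_m$ with $m\ge0$, where $F_0$ is epi-closed around $\bar x\in\operatorname{dom}F_0$ and $F_1,\dots,F_m$ are $K$-Lipschitz around $\bar x$. Suppose that $\bar x$ is a local ℓ-weak minimum for $F$ or, more generally, that $\Phi^F_{\bar x}(u,0)\ge0$ for small $u$. Then there is $y^*\in K_e^+$ such that*
$$0\in\sum_{i=0}^m\partial_0F_i(\bar x)(y^*)\subset\sum_{i=0}^m\partial F_i(\bar x)(y^*).$$

*Proof* We may assume $m\ge1$, since the subgradients of the zero function vanish by Proposition 3.3. For $z=(u,v_1,\dots,v_m)\in X\times Y^m$ put
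$$P_0z=(u,-v_1-\dots-v_m),\qquad P_iz=(u,v_i)\quad(i\ge1),$$
and let $h_i=\Phi^{F_i}_{\bar x}\circ P_i$. By Lemma 2.3 (ii) and Lemma 2.4, for small $z$,
$$\sum_{i=0}^mh_i(z)\ge\Phi^F_{\bar x}(u,0)\ge0=\sum_{i=0}^mh_i(0).$$
Lemma 2.6 provides $z_i^*\in\partial_Ah_i(0)$ with sum zero.

Since $h_i$ is constant along $\ker P_i$, the functional $z_i^*$ vanishes on $\ker P_i$. Let $R_i$ be a bounded linear right inverse of $P_i$, and write $z_i^*\circ R_i=(x_i^*,-y_i^*)$. Then $z_i^*=(x_i^*,-y_i^*)\circ P_i$. Applying the definition of $\partial_Ah_i(0)$ to the subspaces $R_i(E)$, we obtain
$$(x_i^*,-y_i^*)\in\partial_A\Phi^{F_i}_{\bar x}(0).$$
The last inequality in (2.2) forces $y_i^*\le\psi$, that is, $y_i^*\in K_e^+$.

The components of $\sum z_i^*=0$ read $\sum x_i^*=0$ and $y_i^*=y_0^*$ for all $i$. Lemma 3.2 (ii) and Proposition 3.3 (i) complete the proof. □

Constraints are handled by penalization. Let $d_M$ be the distance function to $M\subset X$. The second assertion below is a dual condition for the problem considered in [9, Proposition 4.10].

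**Corollary 4.2** *Let $F$ be $K$-Lipschitz around $\bar x$ with constant $L>0$.*

(i) *If $\bar x$ is a local ℓ-weak minimum for $F$ on $M$, there is $y^*\in K_e^+$ with*
$$0\in\partial_0F(\bar x)(y^*)+L\,\partial_Ad_M(\bar x).$$

(ii) *Let $W$ be a normed space ordered by a closed convex pointed solid cone $Q$, and let $G:X\rightrightarrows W$ be $Q$-Lipschitz around $\bar x$. If $\bar x$ is a local ℓ-weak minimum for $F$ on $\{x\in M\mid0\in G(x)+Q\}$, there are $L'>0$ and a nonzero pair $(y^*,w^*)\in K^+\times Q^+$ with*
$$0\in\partial_0F(\bar x)(y^*)+\partial_0G(\bar x)(w^*)+L'\,\partial_Ad_M(\bar x).$$

*Proof* (i) Near $0$, the function $\Phi_{\bar x}(\cdot,0)$ is $L$-Lipschitz and nonnegative on $M-\bar x$. Hence $\Phi_{\bar x}(u,0)+Ld_M(\bar x+u)\ge0$ for small $u$. Theorem 4.1 therefore applies to $F+g$, where $g=Ld_M(\cdot)e$. Since $\Phi^g_{\bar x}(u,v)=Ld_M(\bar x+u)+\psi(-v)$, we have $\partial_0g(\bar x)(y^*)\subset L\,\partial_Ad_M(\bar x)$.

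(ii) Order $Y\times W$ by $K\times Q$, take $q\in\operatorname{int}Q$, and use $(e,q)$ in place of $e$. If $\Phi_{\bar x}^{F\times G}(u,0)<0$, then $\Phi^F_{\bar x}(u,0)<0$ and $0\in G(\bar x)+Q\subset G(\bar x+u)+Q$. By Lemma 2.4, this is impossible for small $u\in M-\bar x$. As in (i), Theorem 4.1 applies to
$$(F\times\{0\})+(\{0\}\times G)+L'd_M(\cdot)(e,q),$$
where $L'$ is a Lipschitz constant of $F\times G$. Finally, $\Gamma_{F\times\{0\}}(\bar x)=\Gamma_F(\bar x)\times Q$ gives $\partial_0(F\times\{0\})(\bar x)(y^*,w^*)\subset\partial_0F(\bar x)(y^*)$. The same argument applies to $G$. □

We next compare with [4]. Let $X,Y$ be finite dimensional, and let $D^*F$ be the limiting coderivative. Let $\operatorname{WMin}F(\bar x)$ be the set of $a\in F(\bar x)$ with $F(\bar x)\cap(a-\operatorname{int}K)=\emptyset$. For such $a$ put
$$G_a=\operatorname{conv}\{(x^*,-z^*)\mid b\in F(\bar x),\ \psi(b-a)=0,\ z^*\in\partial_A\psi(b-a),\ x^*\in D^*F(\bar x,b)(z^*)\},$$
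and define
$$\mathcal C=\operatorname{conv}\bigcup_{a\in\operatorname{WMin}F(\bar x)}\{x^*\mid\exists\eta\in N(F(\bar x),a):(x^*,\eta)\in G_a\}.$$
For closed $M$, the condition of [4] is $0\in\operatorname{cl}\mathcal C+N(M,\bar x)$. Since $\partial_Ad_M(\bar x)\subset N(M,\bar x)$, the next result shows that Corollary 4.2 (i) implies it. The proof follows the marginal function method of [4], with the additional variable $v$.

**Proposition 4.3** *Let $X,Y$ be finite dimensional. Suppose that, around $\bar x$, the map $F$ has nonempty compact values and is Lipschitz for the Hausdorff distance. Then $\partial_0F(\bar x)(y^*)\subset\mathcal C$ for all $y^*\in K_e^+$.*

*Proof* We use the limiting sum and chain rules, and two further facts from [15]. First, $\operatorname{conv}\partial_A(-h)=-\operatorname{conv}\partial_Ah$ for Lipschitz $h$. Second, let $f$ be proper, lower semicontinuous, and level-bounded in $b$ locally uniformly in $z$. Then every limiting subgradient $\xi$ of $\min_bf(\cdot,b)$ at $z$ satisfies $(\xi,0)\in\partial_Af(z,b)$ for some minimizer $b$ [15, Theorem 10.13].

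The function $g(x,y)=\min_{b\in F(x)}\psi(b-y)$ is Lipschitz for $x$ near $\bar x$. The second fact gives $\partial_Ag(\bar x,a)\subset G_a$ for $a\in\operatorname{WMin}F(\bar x)$. Moreover,
$$-\Phi_{\bar x}(u,v)=\min_{a\in F(\bar x)}\big(-g(\bar x+u,a+v)\big),$$
and the minimizers at the origin form $\operatorname{WMin}F(\bar x)$. By the second fact again, each $(x^*,\eta)\in-\partial_A(-\Phi_{\bar x})(0)$ satisfies, for some such $a$,
$$\eta\in N(F(\bar x),a),\qquad(x^*,\eta)\in-\partial_A(-g)(\bar x,a)\subset G_a .$$
By the first fact, $\partial_A\Phi_{\bar x}(0)$ lies in the convex hull of these pairs. Apply Lemma 3.2 (ii). □

The implication cannot be reversed.

**Example 4.4** With $K$ and $e$ as in Example 3.5, let
$$F(x)=\{(0,1)+xe,\ (1,0)-|x|e\},\qquad\bar x=0.$$
For $z^*\in K_e^+$, the coderivatives at the two points are $\{1\}$ and $\{-1,1\}$. Hence $\mathcal C=[-1,1]$, and the condition of [4] holds. On the other hand, $\Phi_0(u,v)=u+\psi(-v)$ near the origin. So $\partial_0F(0)(y^*)=\{1\}$ for all $y^*\in K_e^+$, and Theorem 4.1 shows that $0$ is not a local ℓ-weak minimum.

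For small $x>0$ one has $0\in\partial_-F(x)(y^*)$, as in Example 3.5. Thus $0\in\partial F(0)(y^*)$, and the anchored and limiting subdifferentials differ.

## 5 Minimality of the construction and calculus

Let $\Omega\subset X$ be open, and let $F$ be $K$-Lipschitz around each point of $\Omega$. The next definition lists what one expects from a robust dual optimality condition for $F$.

**Definition 5.1** A *multiplier set* for $F$ is a closed subset $S$ of $\Omega\times X^*\times K_e^+$, for the topology of Proposition 3.3 (ii), with the following property. Whenever $x\in\Omega$, $\Lambda:\mathbb R^k\to X$ is linear, $g:\mathbb R^k\to Y$ is $C^1$, and $0$ is a local ℓ-weak minimum for $s\rightrightarrows F(x+\Lambda s)+g(s)$, there is $(x,x^*,y^*)\in S$ such that
$$x^*\circ\Lambda+y^*\circ\nabla g(0)=0.\tag{5.1}$$

**Theorem 5.2** *Let $F$ be $K$-Lipschitz around each point of $\Omega$.*

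(i) *The smallest multiplier set for $F$ is*
$$S_F=\{(x,x^*,y^*)\in\Omega\times X^*\times K_e^+\mid x^*\in\partial F(x)(y^*)\}.$$

(ii) *If $F=F_1+\dots+F_m$, with each $F_i$ $K$-Lipschitz around each point of $\Omega$, then*
$$\partial F(x)(y^*)\subset\sum_{i=1}^m\partial F_i(x)(y^*),\quad\forall x\in\Omega,\ \forall y^*\in K^+.$$

*Proof* *Step 1.* In the setting of (ii), we show that
$$S'=\Big\{\Big(x,\sum_ix_i^*,y^*\Big)\ \Big|\ x\in\Omega,\ y^*\in K_e^+,\ x_i^*\in\partial F_i(x)(y^*)\Big\}$$
is a multiplier set for $F$. It is closed by Proposition 3.3 (ii), the local bounds in Proposition 3.3 (iv), and weak\* compactness.

Let $x,\Lambda,g$ be as in Definition 5.1. Define $\Delta$ on $X\times\mathbb R^k$ to be $\{0\}$ on the closed affine set $\{(x+\Lambda s,s)\mid s\in\mathbb R^k\}$ and empty elsewhere. Then $\Delta$ is epi-closed, and $(x,0)$ is a local ℓ-weak minimum for
$$(x',s)\rightrightarrows\Delta(x',s)+\sum_iF_i(x')+g(s).$$
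Theorem 4.1 gives $y^*\in K_e^+$ and limiting subgradients of the summands with sum zero.

By Proposition 3.3 (iii), the subgradient of $\Delta$ vanishes on all vectors $(\Lambda s,s)$, and that of $(x',s)\rightrightarrows F_i(x')$ has the form $(x_i^*,0)$. Using increments with zero $s$-component, we see that $x_i^*\in\partial F_i(x)(y^*)$. The last subgradient is $(0,y^*\circ\nabla g(0))$. Evaluating the sum at $(\Lambda s,s)$ gives (5.1).

*Step 2.* We show that every multiplier set $S$ for $F$ contains $S_F$. Let $(\bar x,x^*,y^*)\in S_F$ and $\zeta=(x^*,-y^*)$. Fix $E\subset X\times Y$, a Euclidean norm $|\cdot|\ge\|\cdot\|$ on $E$, and $\varepsilon>0$ with $B(\bar x,2\varepsilon)\subset\Omega$. By Lemma 3.2 (iii), there are $x\in B(\bar x,\varepsilon)$ and $\delta\in(0,\varepsilon)$ such that, on the ball $\{w\in E\mid|w|\le\delta\}$, the function $\Phi_x$ is continuous and
$$\Phi_x(w)\ge\zeta(w)-\varepsilon|w|.$$

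Put $\lambda=2\varepsilon/\delta$, and let $w_0=(u_0,v_0)$ minimize $\Phi_x-\zeta+\lambda|\cdot|^2$ on this ball. The minimum is at most $0$, so $\lambda|w_0|\le\varepsilon$ and $|w_0|\le\delta/2$. Set $x'=x+u_0$ and
$$q(w)=\zeta(w)-2\lambda\langle w_0,w\rangle-2\lambda|w|^2 .$$
By (2.1) and the choice of $w_0$, for small $w\in E$,
$$\Phi_{x'}(w)\ge\Phi_x(w_0+w)-\Phi_x(w_0)\ge q(w)+\lambda|w|^2 .$$

For $w=(u,v)\in E$ let $H(w)=F(x'+u)-v-q(w)e$. Then $\tau(H(0),H(w))=\Phi_{x'}(w)-q(w)>0$ for small $w\neq0$. By Lemma 2.4, $0$ is a local ℓ-weak minimum for $H$. Hence there is $(x',x_1^*,y_1^*)\in S$ with
$$x_1^*(u)-y_1^*(v)=\zeta(w)-2\lambda\langle w_0,w\rangle,\quad\forall w=(u,v)\in E.$$
Here $\|x'-\bar x\|<2\varepsilon$ and $2\lambda|w_0|\le2\varepsilon$. Since $E$ and $\varepsilon$ are arbitrary, $(\bar x,x^*,y^*)$ lies in the closure of $S$, which is $S$.

Step 1 with $m=1$, together with Step 2, proves (i). In general the two steps give $S_F\subset S'$, which is (ii) for $y^*\in K_e^+$. Homogeneity covers all nonzero $y^*\in K^+$. For $y^*=0$, both sides equal $\{0\}$. □

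When $X$ is finite dimensional, the limiting Fermat rule also has an exact converse.

**Proposition 5.3** *Let $X$ be finite dimensional and let $F$ be epi-closed around $\bar x\in\operatorname{dom}F$. Then $0\in\partial F(\bar x)(y^*)$ for some $y^*\in K_e^+$ iff there are $x_n\to\bar x$ and $\theta_n\downarrow0$ such that each $x_n$ is a local ℓ-weak minimum for $F+\theta_n\|\cdot-x_n\|e$.*

*Proof* For the direct implication, use Lemma 3.2 (iii) with $E=X\times\{0\}$ and $\varepsilon=\theta_n/2$, and then Lemma 2.4. Conversely, Theorem 4.1 and Proposition 3.3 (iv) give, for large $n$, elements $y_n^*\in K_e^+$ and $x_n^*\in\partial F(x_n)(y_n^*)$ with $\|x_n^*\|\le\theta_n$. Take a weak\* cluster point of $(y_n^*)$ and apply Proposition 3.3 (ii). □

## 6 The Fermat rule without passage to the limit

The scalar rule of [9] uses derivatives at the minimum point only and assumes no continuity. We now determine how much of this remains true for vector values.

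**Definition 6.1** The map $F$ is *calm from below* at $x\in\operatorname{dom}F$ if there are $L,r>0$ such that
$$F(x')+L\|x'-x\|e\subset F(x)+K,\quad\forall x'\in B(x,r).$$
The set of such points is denoted by $C_F$.

For $Y=\mathbb R$, every local ℓ-weak minimum belongs to $C_F$. The next lemma is the argument of [2] for Kirchheim's theorem, written without symmetry.

**Lemma 6.2** *Let $(g_j)$ be a sequence of $L$-Lipschitz functions on a finite dimensional space $E$. Put*
$$\rho(z,z')=\sup_j\big(g_j(z')-g_j(z)\big),\qquad\sigma_z(w)=\sup_j\nabla g_j(z)(w).$$
*For almost every $z$, the function $\sigma_z$ is well defined, sublinear and $L$-Lipschitz, and $\rho(z,z+w)=\sigma_z(w)+o(\|w\|)$.*

*Proof* By Rademacher's theorem, all $g_j$ are differentiable outside a Borel null set. At such points, $\sigma_z$ is sublinear and $L$-Lipschitz, and $\liminf_{t\downarrow0}\rho(z,z+tw)/t\ge\sigma_z(w)$.

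Fix $w\ne0$. Almost every line parallel to $w$ meets the exceptional set in a set of length zero. On such a line, integrating each $g_j$ gives
$$\rho(z,z+tw)\le\int_0^t\sigma_{z+sw}(w)\,ds .$$
The theorems of Lebesgue and Fubini yield $\lim_{t\downarrow0}\rho(z,z+tw)/t=\sigma_z(w)$ for almost every $z$. Apply this to a countable dense set of vectors $w$. The quotients are $L$-Lipschitz in $w$, so for almost every $z$ the convergence is uniform on the unit sphere. □

No continuity or measurability of $F$ is assumed in the following result.

**Theorem 6.3** *Let $X$ be finite dimensional, let $Y$ be separable, and let $F:X\rightrightarrows Y$ have lower bounded values. For all $x\in C_F$ outside a Lebesgue null set, the following hold.*

(i) *The function $p_x$ is finite, continuous and sublinear. The graph of $D^-\operatorname{Epi}F(x)$ is a closed convex cone, and $\partial_-F(x)(y^*)\ne\emptyset$ for every $y^*\in K_e^+$. If $F$ is $K$-Lipschitz around $x$, the lower limit defining $p_x$ is a limit and $D^+\operatorname{Epi}F(x)=D^-\operatorname{Epi}F(x)$.*

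(ii) *The condition*
$$0\in\partial_-F(x)(y^*)\quad\text{for some }y^*\in K_e^+\tag{6.1}$$
*holds iff $x$ is a local ℓ-weak minimum for $F+\theta\|\cdot-x\|e$ for every $\theta>0$. In particular, (6.1) holds if $x$ is a local ℓ-weak minimum for $F$.*

*Moreover:*

(iii) *For almost every $x^*\in X^*$, the following two sets differ by a null set:*
$$\{x\in C_F\mid x\text{ is a local ℓ-weak minimum for }F-x^*(\cdot)e\},$$
$$\{x\in C_F\mid x^*\in\partial_-F(x)(y^*)\text{ for some }y^*\in K_e^+\}.$$

*Proof* The set $C_F$ is a countable union of sets $C$ on which Definition 6.1 holds with common constants $L,r$, and whose diameter is less than $r$. It suffices to treat one such $C$.

*Step 1.* Fix a finite dimensional subspace $V\subset Y$. For $z=(x,y)$ and $z'=(x',y')$ in $C\times V$, put
$$\rho_0(z,z')=\tau\big(F(x)-y,F(x')-y'\big)=\Phi_x(z'-z).$$
This function satisfies the triangle inequality, and $\rho_0(z,z')\le L'\|z-z'\|$ with $L'=\max\{L,\kappa\}$. Let $(z_j)$ be dense in $C\times V$ and put $g_j=\rho_0(z_j,\cdot)$. Then
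$$\rho_0(z,z')-2L'\|z-z_j\|\le g_j(z')-g_j(z)\le\rho_0(z,z').$$
So each $g_j$ is $L'$-Lipschitz, and we extend it to $X\times V$ with the same constant. The function $\rho$ of Lemma 6.2 then coincides with $\rho_0$ on $(C\times V)^2$.

By Fubini's theorem, for almost every $x\in X$ there is $y\in V$ such that the conclusion of Lemma 6.2 holds at $z=(x,y)$. Also, almost every $x\in C$ is a density point of $\operatorname{cl}C$, so that $d_C(x+u)=o(\|u\|)$. Fix $x\in C$ with both properties. For small $u$, choose $\hat u$ with $x+\hat u\in C$ and $\|\hat u-u\|=o(\|u\|)$, taking $\hat0=0$. For $v\in V$,
$$\Phi_x(\hat u,v)=\rho\big(z,z+(\hat u,v)\big)=\sigma_z(u,v)+o(\|(u,v)\|).\tag{6.2}$$
Calmness at $x+\hat u$ and the triangle inequality give
$$\Phi_x(\hat u,v)\le\Phi_x(u,v)+L\|\hat u-u\|,\tag{6.3}$$
which is trivially true if $F(x+u)=\emptyset$.

Relation (6.2) shows that $p_x\le\sigma_z$ on $X\times V$. Together with (6.3), it gives the opposite inequality. Thus $p_x=\sigma_z$ on $X\times V$. Taking $u=0$ in (6.2), we also get $p_x(0,v)=\psi(-v)$. If $F$ is $K$-Lipschitz around $x$, then $\Phi_x(u,v)-\Phi_x(\hat u,v)=o(\|u\|)$, so the lower limit defining $p_x$ is a limit on $X\times V$.

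*Step 2.* Apply Step 1 to an increasing sequence of subspaces $V$ with dense union in $Y$. All the difference quotients are $\kappa$-Lipschitz in $v$. Hence, for almost every $x\in C$, the function $p_x$ is sublinear and $L'$-Lipschitz on $X\times Y$, and the other conclusions of Step 1 extend to all $v\in Y$.

Fix such an $x$. By the Hahn–Banach theorem, a linear functional dominated by $p_x$ on a subspace extends to a continuous functional $(x^*,-y^*)\le p_x$. Necessarily $y^*\in K_e^+$, because $p_x(0,v)=\psi(-v)$. Extending $-y^*$ from $\{0\}\times Y$, and using Lemmas 2.5 and 3.2 (i), we obtain (i).

*Step 3.* For $x^*\in X^*$, compactness of the unit sphere gives
$$\mu(x,x^*):=\liminf_{u\to0}\frac{\Phi_x(u,0)-x^*(u)}{\|u\|}=\min_{\|u\|=1}\big(p_x(u,0)-x^*(u)\big).$$
Extension from $X\times\{0\}$ shows that $x^*\in\partial_-F(x)(y^*)$ for some $y^*\in K_e^+$ iff $\mu(x,x^*)\ge0$.

For $\theta\geq 0$ and $H=F-x^*(\cdot)e+\theta\|\cdot-x\|e$ we have
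$$\Phi_x^H(u,0)=\Phi_x(u,0)-x^*(u)+\theta\|u\|.$$
By Lemma 2.4, the inequality $\mu(x,x^*)+\theta\ge0$ is necessary for $x$ to be a local ℓ-weak minimum for $H$, and the strict inequality is sufficient. Taking $x^*=0$ proves (ii).

Taking $\theta=0$, we see that, up to a null set, the two sets in (iii) can differ only where $\mu(x,x^*)=0$. By Step 1 with $V=\{0\}$, for almost every $x\in C$ the function $\mu(x,\cdot)$ equals $\tilde\mu(x,\cdot)$, where
$$\tilde\mu(x,x^*)=\min_{\|u\|=1}\big(\sigma_x(u)-x^*(u)\big).$$
This is a Borel function, defined for almost every $x\in X$ and all $x^*$. For fixed $x$, its zeros lie on the boundary of the convex set $\{x^*\mid x^*\le\sigma_x\}$, so they form a null set. By Fubini's theorem, $\{x\mid\tilde\mu(x,x^*)=0\}$ is null for almost every $x^*$. This proves (iii). □

For Lipschitz maps, the necessary condition extends to infinite dimensions. Recall that a Borel subset of a separable Banach space is Haar null if some Borel probability measure vanishes on all its translates. Countable unions of such sets are Haar null [6].

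**Corollary 6.4** *Let $X$ be a separable Banach space, let $Y$ be separable, and let $F$ be $K$-Lipschitz around each point of an open set $\Omega$. Then (6.1) holds at every local ℓ-weak minimum in $\Omega$ outside a Haar null set.*

*Proof* Let $(U_k)$ be increasing finite dimensional subspaces with dense union in $X$. Let $\mathcal N_k$ consist of the points $x\in\Omega$ where $\lim_{t\downarrow0}\Phi_x(tw)/t$ fails to exist or to be sublinear on $U_k\times Y$. This set is Borel, because by Lipschitz continuity only countably many $w$ and $t$ need to be tested. By Theorem 6.3 (i), it meets every translate of $U_k$ in a Lebesgue null set. A Gaussian measure on $U_k$ shows that it is Haar null.

Outside $\bigcup_k\mathcal N_k$, the function $p_x$ is continuous and sublinear on $X\times Y$, and $p_x(0,v)=\psi(-v)$. At a local ℓ-weak minimum we have $p_x(\cdot,0)\ge0$. Extend the zero functional from $X\times\{0\}$ as above. □

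Both restrictions in Theorem 6.3 (ii) are needed whenever $Y$ is not the real line.

**Example 6.5** Let $X=\mathbb R$ and $\dim Y\ge2$. Since $Y\setminus\{0\}$ is connected, there is $w\notin K\cup(-K)$. Choose $0<c<\min\{\psi(w),\psi(-w)\}$ and put $\gamma(s)=sw-c|s|e$. Let $F=\gamma\circ g$, where $g:\mathbb R\to\mathbb R$ is continuous. Since $\psi\circ\gamma\ge0$, every zero $x$ of $g$ is an ℓ-weak minimum. If $\gamma(1)$ and $\gamma(-1)$ both lie in the range of $D^-\operatorname{Epi}F(x)$, then (6.1) fails, because it would give
$$0\le y^*\big(\gamma(1)+\gamma(-1)\big)=-2c.$$

(a) For $g(x)=x$ we have $\gamma(\pm1)\in D^-\operatorname{Epi}F(0)(\pm1)$. So the exceptional set cannot be omitted, even for Lipschitz functions.

(b) Let $P$ be a compact nowhere dense set of positive measure. Choose inductively finite families $\mathcal I_n$ of nondegenerate compact intervals, all mutually disjoint and disjoint from $P$, such that $B(x,n^{-2})$ contains a member of $\mathcal I_n$ for each $x\in P$. Let $g$ vanish outside the interiors of these intervals and map each member of $\mathcal I_n$ continuously onto $[-1/n,1/n]$. Then $g$ is continuous.

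For $x\in P$ and $t_n=1/n$, there are $u_n^\pm\to0$ with $g(x+t_nu_n^\pm)=\pm t_n$. Hence $\gamma(\pm1)\in D^-\operatorname{Epi}F(x)(0)$, and (6.1) fails throughout $P$. So calmness from below cannot be replaced by continuity.

## 7 Concluding remarks

With one multiplier, the whole-value approach of [9] gives Fermat rules for vector values. The limiting form holds at every local ℓ-weak minimum of an epi-closed map, and for locally Lipschitz maps it is optimal in the sense of Definition 5.1. The Dini form holds at every minimum of every map only when $\dim Y=1$, but it remains true almost everywhere under the assumptions of Theorem 6.3.

Our arguments use the interior of $K$ and the lower boundedness of the values. We have compared our conclusion with that of [4] only for compact-valued Lipschitz maps in finite dimensions. We do not know whether the separability of $Y$ can be removed from Theorem 6.3 (ii).
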